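# The Optimal Regret of Coactive Learning from Noisy Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In coactive learning, a user answers each prediction with another object, which on average recovers an $\alpha$ fraction of the utility that the prediction missed. Under this assumption, Raman et al. (2013) bound the total regret of their Perturbed Preference Perceptron by $O(\sqrt T/\alpha)$, and recent work on inverse optimization implies $O(\sqrt N/\alpha^2)$ in $N$ dimensions. We show that, up to logarithmic factors, the optimal total regret is
$$\min\{T,\ \sqrt T/\alpha,\ \sqrt N/\alpha^{5/4},\ N^{2/3}/\alpha\}.$$
The learner that attains this rate does not know $\alpha$, permits perturbation of its predictions, and pays for slack with nearly the same coefficient as the perceptron. It is not computationally efficient. The matching lower bound holds for all randomized learners and all perturbation strategies.

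## 1. Introduction

Search engines and recommender systems can learn from the corrections that their users make. These corrections are weak, because a user repairs only a small part of a bad prediction. They are also noisy, because any one of them may make the prediction worse. How much utility must a system give up before it has learned from such a user?

Coactive learning (Shivaswamy & Joachims, 2012) captures both properties by asking that feedback be $\alpha$-informative *in expectation*. Raman et al. (2013) observed that perturbing the prediction can bring real users closer to this condition, and they proved a regret bound for a perceptron with perturbed outputs. Apart from terms for slack and perturbation, their bound on the total regret is of order $\sqrt T/\alpha$. It grows without limit even when there are few features.

In this paper we replace the horizon $T$ in that bound by the *effective horizon*
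$$T_*=\min\{T,\ N^{4/3},\ N/\sqrt\alpha\},\tag{1}$$
at the price of logarithmic factors, and we prove that no learner can do better. So the perceptron's rate is the right one for about $\min\{N^{4/3},N/\sqrt\alpha\}$ rounds, after which the regret need grow only polylogarithmically.

For example, let $\alpha=N^{-2/3}$ and let $T$ be a large power of $N$. The best upper bound that we can derive from earlier work is $O(N^{11/6})$, and the standard lower-bound instance gives $\Omega(N^{7/6})$. The correct order is $N^{4/3}$, up to logarithms.

## 2. Related Work

The model and the Preference Perceptron are due to Shivaswamy & Joachims (2012). The result that we improve is Theorem 2 of Raman et al. (2013), restated in Section 4. We adopt their notion of affirmativeness and their idea of using it to control perturbation.

When the user always returns an optimal object, the problem is known as online inverse linear optimization (Bärmann et al., 2017) or contextual recommendation. There the total regret has been reduced to $O(N\log T)$ (Gollapudi et al., 2021; Sakaue et al., 2025), then to $O(N)$ (see Cai et al., 2026), and finally to the optimal $O(\sqrt N)$ (Sakaue, 2026a), which can be attained efficiently (Gupta et al., 2026; Zhou, 2026). The closest result to ours is the small-loss bound of Sakaue (2026b), which tolerates suboptimal feedback. Section 4 shows that it yields $O(\sqrt N/\alpha^2)$ in our setting. The same paper proves that an inverse-square dependence on the bias is optimal for noisy contextual search. Our results show that coactive feedback behaves differently.

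Our learner uses several known tools. These are the Prod update (Cesa-Bianchi et al., 2007), chaining over a tree of experts (Gaillard & Gerchinovitz, 2015; Cesa-Bianchi et al., 2017), experts indexed by the times of their mistakes (Ben-David et al., 2009), and aggregation over learning rates (Koolen & van Erven, 2015). Pooling many scales into one score also appears in Sakaue (2026a) and in Dewasurendra's multiscale vote, as described by Gupta et al. (2026). What we add is a convex bonus at every scale that pays for the variance of the feedback, an update that controls the interaction between these bonuses, and a user who shows that this interaction has an unavoidable cost.

## 3. Coactive Learning Model

In round $t$, the learner sees a context $\mathbf x_t$, which may depend on the past. It selects $\hat{\mathbf y}_t$ from a finite set $\mathcal Y$ and presents $\mathbf y_t=\mathrm{Perturb}_t(\hat{\mathbf y}_t)$. Here $\mathrm{Perturb}_t$ is a randomized map that is known to the learner and may depend on the past and on $\mathbf x_t$. It may be the identity. The user then returns $\bar{\mathbf y}_t\in\mathcal Y$.

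Utility is linear: $U(\mathbf x,\mathbf y)=\mathbf w_*^\top\phi(\mathbf x,\mathbf y)$, with $\mathbf w_*\in\mathbb R^N$ unknown and $\|\phi\|\le R$. Write $U_t=U(\mathbf x_t,\cdot)$ and let $\mathbf y_t^*$ maximize $U_t$. The average regret is
$$REG_T=\frac1T\sum_{t=1}^T\big(U_t(\mathbf y_t^*)-U_t(\mathbf y_t)\big),$$
and we call $T\cdot REG_T$ the total regret.

As in Raman et al. (2013), feedback is *expected $\alpha$-informative*, for $\alpha\in(0,1]$ and slacks $\xi_t\ge0$, if
$$\mathbf E_t\big[U_t(\bar{\mathbf y}_t)-U_t(\mathbf y_t)\big]\ \ge\ \alpha\,\mathbf E_t\big[U_t(\mathbf y_t^*)-U_t(\mathbf y_t)\big]-\xi_t.\tag{2}$$
The expectation $\mathbf E_t$ is over the perturbation and the feedback, given the past, $\mathbf x_t$ and $\hat{\mathbf y}_t$. In particular, (2) need only hold on average over the perturbation.

Throughout, $\mathbb B$ is the Euclidean unit ball of $\mathbb R^N$ and $[x]_+=\max\{x,0\}$. The letter $C$ denotes absolute constants, and $\lesssim$ hides such a constant.

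## 4. The Variance Problem

The Perturbed Preference Perceptron selects the maximizer of $\mathbf w_t^\top\phi(\mathbf x_t,\cdot)$, presents a perturbation of it, and adds $\phi(\mathbf x_t,\bar{\mathbf y}_t)-\phi(\mathbf x_t,\mathbf y_t)$ to $\mathbf w_t$.

**Theorem 1** (Raman et al., 2013). *If (2) holds and $\frac1T\sum_t\mathbf E[\mathbf w_t^\top(\phi(\mathbf x_t,\bar{\mathbf y}_t)-\phi(\mathbf x_t,\mathbf y_t))]\le\Delta$, then*
$$\mathbf E[REG_T]\le\frac1{\alpha T}\sum_{t=1}^T\xi_t+\frac{\sqrt{4R^2+2\Delta}\,\|\mathbf w_*\|}{\alpha\sqrt T}.$$

For the rest of this section, take $R=\|\mathbf w_*\|=1$, with no slack and no perturbation.

### 4.1. Variance: What Existing Bounds Give

On the unit ball, Theorem 1 of Sakaue (2026b) provides online predictions $w_t$ such that, for all $u\in\mathbb B$ and all inputs with $\|g_t\|\le2$,
$$\sum_t(u-w_t)^\top g_t\lesssim\sqrt N+N^{1/4}\Big(\sum_t[(w_t-u)^\top g_t]_+\Big)^{1/2}.$$
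Present the maximizer of $w_t^\top\phi$, and take $u=\mathbf w_*$ and $g_t=\phi(\mathbf x_t,\bar{\mathbf y}_t)-\phi(\mathbf x_t,\mathbf y_t)$. Then $w_t^\top g_t\le0$. The gain $u^\top g_t$ has nonnegative mean and never exceeds the round's regret, so $\mathbf E[-u^\top g_t]_+$ is at most the round's expected regret. The expected total regret $\mathcal R$ therefore satisfies $\alpha\mathcal R\lesssim\sqrt N+N^{1/4}\sqrt{\mathcal R}$, which gives $\mathcal R\lesssim\sqrt N/\alpha^2$.

The second factor $1/\alpha$ is the cost of noise. The feedback can fluctuate by as much as the regret, while its mean is only $\alpha$ times the regret.

### 4.2. Variance: Illustrative Example

Suppose that the true utility is one of $n$ known candidates $U^i$ with values in $[0,1]$. Let $\psi(x)=x+x^2/2$. Start with unit weights $W_i$, present the maximizer of $\sum_iW_i\psi(U^i_t(\mathbf y))$, and multiply $W_i$ by $1+\frac18\big(\psi(U_t^i(\bar{\mathbf y}_t))-\psi(U_t^i(\mathbf y_t))\big)$. The total weight never increases.

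For $x,x'\in[0,1]$, the inequality $\log(1+s)\ge s-s^2$, valid for $|s|\le1/2$, gives
$$8\log\Big(1+\frac{\psi(x')-\psi(x)}8\Big)\ge(1+x)(x'-x)+\tfrac12(x'-x)^2-\tfrac12(x'-x)^2.$$
The curvature of $\psi$ cancels the variance term. The remaining factor $1+x$ is fixed before the user responds, so (2) applies, and the expected total regret is at most $8\log(n)/\alpha$.

On a net of $\mathbb B$, this bound is linear in $N$. To do better we need curvature at many scales at once.

## 5. Optimal Coactive Learning

### 5.1. Chained Preference Learner

Fix $\delta\in(0,1/8]$. Algorithm 1 replaces the perceptron's linear score by a function $s_t:\mathbb B\to\mathbb R$. It scores objects relative to a private reference object $\mathbf y_t'$, drawn from the same distribution as the prediction. When regret is small, the two are close in utility, and curvature is then needed only near zero.

**Algorithm 1** Chained Preference Learner. For $t=1,\dots,T$:

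1. Observe $\mathbf x_t$. Let $z_t(\mathbf y)=\mathbf E[\phi(\mathbf x_t,\mathrm{Perturb}_t(\mathbf y))]/(4R)$.
2. Find a distribution $p_t$ supported on the maximizers of $\mathbf y\mapsto S_t(z_t(\mathbf y))$, where $S_t(z)=\mathbf E_{\mathbf y'\sim p_t}\,s_t(z-z_t(\mathbf y'))$.
3. Draw $\hat{\mathbf y}_t$ and $\mathbf y'_t$ independently from $p_t$.
4. Present $\mathbf y_t=\mathrm{Perturb}_t(\hat{\mathbf y}_t)$ and receive $\bar{\mathbf y}_t$.
5. Set $g_t=(\phi(\mathbf x_t,\bar{\mathbf y}_t)-\phi(\mathbf x_t,\mathbf y_t))/(4R)$, $\ a_t=z_t(\hat{\mathbf y}_t)-z_t(\mathbf y'_t)$ and $b_t=a_t+g_t$.
6. Update the score by (4) and (5) below.

The distribution $p_t$ is a symmetric equilibrium of a finite symmetric game, so it exists (Nash, 1951). Both $a_t$ and $b_t$ lie in $\mathbb B$. For a function $f_t$ on $\mathbb B$, write $\partial f_t=f_t(b_t)-f_t(a_t)$.

It remains to define $s_t$. Put
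$$K=\lceil\log_2(2NT)\rceil,\qquad\varepsilon_k=2^{-k},\qquad\bar N=\min\{N,T\},\qquad n_k=\min\{4^k,\bar N\}.$$

**The tree.** A *tracker* outputs a vector $v_t\in\mathbb B$ at the start of each round. For $1\le k\le K$ we define a set $E_k$ of trackers.

- If $n_k=N$, the trackers are constant and form an $\varepsilon_k$-net of $\mathbb B$ of size at most $(3/\varepsilon_k)^N$.
- Otherwise there is one tracker for each word in $\{0,\pm a,\pm b\}^T$ with at most $n_k$ nonzero letters. It starts at $0$. After round $t$ it adds $0$, $\pm\varepsilon_ka_t$ or $\pm\varepsilon_kb_t$, according to its $t$-th letter, and projects onto $\mathbb B$. There are at most $(4T+1)^{n_k}$ such trackers.

The nodes at depth $k$ are the elements of $E_1\times\dots\times E_k$. The root carries the function $h^0_t=0$. A node at depth $k$ whose last tracker outputs $v_t$ carries the function $h_t^k(z)$ obtained by clipping $v_t^\top z$ to within $3\varepsilon_k$ of its parent's value $h_t^{k-1}(z)$. Superscripts always refer to the nodes along a path. At a leaf we write $h_t=h_t^K$. Then
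$$|h_t-h_t^k|\le3(\varepsilon_k-\varepsilon_K).\tag{3}$$

**Inner experts.** The following construction is made separately for each radius $r\in\{\varepsilon_0,\dots,\varepsilon_K\}$. Let $F_r$ clip a number to $[-r,r]$. Every internal node keeps a distribution $q_t$ on its children, initially uniform. At a leaf set $f_t^K=F_r\circ h_t$. At an internal node let $f_t^{k-1}$ be the $q_t$-average of its children's functions $f_t^k$.

Define $D_t^0=f_t^0$ and $D_t^k=f_t^k-f_t^{k-1}$. By (3), $|D_t^k|\le\rho_k:=12\min\{r,\varepsilon_k\}$. Set
$$\kappa_k=\frac{\delta}{K+1}\,\rho_0^{-1/3}\rho_k^{-2/3},\qquad\eta_k=\frac{\kappa_k}8,\qquad\Psi_t^k=D_t^k+\frac{\kappa_k}2(D_t^k)^2.$$
For each $0\le k\le K$, the functions $\Psi^k$ of all nodes at depth $k$ form a *group* with rate $\eta_k$.

At a node of depth $k-1$, let $P_t^k=\sum_{j<k}\kappa_jD_t^j(a_t)$ and $Q_t^k=\sum_{j<k}\partial D_t^j$. The node reweights its children by
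$$q_{t+1}\propto q_t\,e^{\eta_kY_t^k},\qquad Y_t^k=P_t^k\partial D_t^k+\kappa_kQ_t^kD_t^k(a_t)-2\eta_k(P_t^k\partial D_t^k)^2-\eta_k(\kappa_k\rho_kQ_t^k)^2.\tag{4}$$
This update controls the cross terms between different depths.

**Outer experts.** For $s\ge0$, let $H_s(x)=(1+\delta)[x-s]_+-(1-\delta)[-x-s]_+$. For each $r\in\{0,\varepsilon_1,\dots,\varepsilon_K\}$, put $r_k=r+3(\varepsilon_k-\varepsilon_K)$ and
$$J_t^k=H_{r_k}\circ h_t^k-H_{r_{k-1}}\circ h_t^{k-1}.$$
For each such $r$, each $1\le k\le K$ and each $0\le i\le K$, the functions $J^k$ of all nodes at depth $k$ form a group with rate $2^{-i}/(36\varepsilon_k)$.

**The score.** Give the $O(K^3)$ groups equal masses $\pi_G$ summing to one. A member $\Psi$ of a group $G$ with rate $\eta$ starts with weight $W_1^\Psi=\eta\pi_G/|G|$. We set
$$W_{t+1}^\Psi=W_t^\Psi(1+\eta\,\partial\Psi_t),\qquad s_t=\sum_G\frac{\sum_{\Psi\in G}W_t^\Psi\Psi_t}{1+\sum_{\Psi\in G}W_t^\Psi}.\tag{5}$$

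### 5.2. Theoretical Analysis

Define the *affirmativeness* of round $t$ as
$$A_t=S_t\big(z_t(\hat{\mathbf y}_t)+g_t\big)-S_t\big(z_t(\hat{\mathbf y}_t)\big).$$
The learner observes this quantity. For a linear score it is, up to scaling, the affirmativeness of Raman et al. (2013). In a round without perturbation, $z_t(\hat{\mathbf y}_t)+g_t=z_t(\bar{\mathbf y}_t)$, and hence $A_t\le0$. Let $L=\log(2NT/\delta)$.

**Theorem 2.** *Suppose that (2) holds and that $\sum_t\mathbf E[A_t]\le\Gamma$ for some $\Gamma\ge0$. Then Algorithm 1 satisfies*
$$\mathbf E[REG_T]\le\frac{1+6\delta}{\alpha T}\Big(\sum_{t=1}^T\mathbf E[\xi_t]+4R\|\mathbf w_*\|\Gamma\Big)+\frac{CL^3}{\delta}\cdot\frac{R\|\mathbf w_*\|\sqrt{T_*}}{\alpha T},$$
*with $T_*$ as in (1). The algorithm does not use $\alpha$, $\|\mathbf w_*\|$, $\Gamma$ or the slacks.*

The proofs follow the references. Without perturbation, the theorem holds with $\Gamma=0$.

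To compare it with Theorem 1, use $\sqrt{4R^2+2\Delta}\le2R+\Delta/(2R)$. Theorem 1 then takes the same form, with $\sqrt T$ in place of $\sqrt{T_*}$ and with $\Gamma=\Delta\sqrt T/(8R^2)$. This $\Gamma$ bounds the total affirmativeness of the rescaled score $\mathbf w_t^\top\phi/(8R^2\sqrt T)$. The two learners have different scores, so their affirmativeness values are different numbers. The next two corollaries show how to keep ours small.

**Corollary 3.** *Fix $\Gamma\ge0$. Perturb in any way in the rounds where $\sum_{s<t}A_s\le\Gamma$, and do not perturb in the others. Under (2), the bound of Theorem 2 holds with this $\Gamma$, with no assumption on affirmativeness.*

**Corollary 4.** *Suppose that $\mathbf E\|\phi(\mathbf x_t,\mathrm{Perturb}_t(\mathbf y))-\phi(\mathbf x_t,\mathbf y)\|\le R\omega_t$ for all $t$ and $\mathbf y$. Under (2), the bound of Theorem 2 holds with $\Gamma=CL^3\sum_t\omega_t$.*

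For very long horizons, the logarithms can be removed at the cost of a larger power of $N$.

**Proposition 5.** *A variant of Algorithm 1 satisfies, under the hypotheses of Theorem 2,*
$$\mathbf E[REG_T]\le\frac2{\alpha T}\Big(\sum_{t=1}^T\mathbf E[\xi_t]+4R\|\mathbf w_*\|\Gamma\Big)+\frac{CR\|\mathbf w_*\|N}{\alpha T}.$$

## 6. Can the Bound be Improved?

Consider $N$ independent sign problems and a user who reveals the answer with probability $\alpha$ per round. This standard instance forces total regret $\Omega(\sqrt N/\alpha)$, and one might expect that rate to be attainable. It is not.

**Theorem 6.** *Let $N,T\ge1$, $\alpha\in(0,1]$ and $\Xi\ge0$. For every randomized learner there is an instance with finite $\mathcal Y$, $R=\|\mathbf w_*\|=1$ and $\sum_t\xi_t\le\Xi$ on which*
$$\mathbf E[REG_T]\gtrsim\min\Big\{1,\ \frac{\Xi}{\alpha T}+\frac{\sqrt{T_*}}{\alpha T\log^3(2N)}\Big\}.$$
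*The user satisfies (2) for every presented object, and hence for every perturbation strategy.*

Since $REG_T\le2$ at this scale, Theorems 2 and 6 show that the minimax average regret is $\min\{1,(\Xi+\sqrt{T_*})/(\alpha T)\}$, up to factors polylogarithmic in $NT$.

The hard instance has a low-dimensional *coarse* part, which accounts for the regret, and a high-dimensional *fine* part. Informally, and ignoring logarithms, it works as follows.

The user redraws the fine part of the object with a small bias $\beta$, gaining $\beta/\sqrt N$ on average. Discarding the old fine part changes utility by $\pm1/\sqrt N$. The user offsets this by a random tangential step in the coarse part, of length $1/(\beta\sqrt N)$ and again with bias $\beta$. That step costs $1/(\beta^2N)$ because the ball is curved. The net gain is positive once $\beta$ is of order $N^{-1/6}$.

This can continue for $N/\beta^2=N^{4/3}$ rounds. The contexts can be chosen so that, with high probability, these rounds reveal nothing about the coarse part.

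## 7. Conclusions

We determined, up to logarithmic factors, the minimax regret of coactive learning under expected $\alpha$-informative feedback, jointly in the horizon, the dimension, the slack and $\alpha$. The upper bound allows perturbation under the averaged feedback condition of Raman et al. (2013).

Three limitations remain. First, our learner uses exponentially many experts and solves a game in each round, so it is not a practical replacement for the perceptron. Second, the logarithmic factors are not tight: Theorem 1 avoids them when $T_*=T$, and the bound of Section 4.1 avoids them when $\alpha$ is constant. Third, the lower bound uses contexts that depend on the user's earlier random choices. Theorems 1 and 2 allow such contexts, but the optimal rate for i.i.d. contexts may be smaller.

# Supplementary Material

## A. Proofs of the Upper Bounds

Lemmas 7–10 hold for every sequence $(a_t,b_t)$ in $\mathbb B^2$.

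We first record some estimates. Since $\rho_k\le\rho_0$, the definition of $\kappa_k$ gives
$$\sum_{k=0}^K\kappa_k\rho_k\le\delta,\qquad\Big(\sum_{k=0}^K\kappa_k^3\rho_k^2\Big)\Big(\sum_{k=0}^K\frac1{\kappa_k}\Big)\le1.\tag{6}$$
In particular, $|\partial\Psi_t^k|\le(1+\delta)|\partial D_t^k|\le2(1+\delta)\rho_k$. The function $H_s(x)$ is $(1+\delta)$-Lipschitz in each of $s$ and $x$, so $|J_t^k|\le9\varepsilon_k$. Thus every member $\Psi$ of a group with rate $\eta$ satisfies $|\eta\,\partial\Psi_t|\le1/2$.

Let $m_k=1+\sum_{1\le j\le k}n_j$, and adopt the convention $|E_0|=1$. For every group $G$ at depth $k$, both $\log|E_k|$ and $\log(|G|/(\eta\pi_G))$ are at most $CLm_k$. Exchanging the order of summation and splitting at $4^j=\bar N$ gives
$$\sum_k\varepsilon_km_k\lesssim\sqrt{\bar N},\qquad\sum_k\varepsilon_k^{2/3}m_k\lesssim\bar N^{2/3}.\tag{7}$$
Also $\varepsilon_k^2m_k\lesssim1$.

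### A.1. Aggregation and Approximation

For a group $G$ with rate $\eta$, let $\Phi_G=\eta^{-1}\log(1+\sum_{\Psi\in G}W_{T+1}^\Psi)$, which is nonnegative.

**Lemma 7.** *We have $\sum_G\Phi_G\le1+\sum_t\partial s_t$. Moreover, for each $\Psi\in G$,*
$$\sum_t\partial\Psi_t\le\Phi_G+\frac1\eta\log\frac{|G|}{\eta\pi_G}+\eta\sum_t(\partial\Psi_t)^2.$$

*Proof.* The quantity $\eta^{-1}\log(1+\sum_\Psi W_t^\Psi)$ is initially at most $\pi_G$. By $\log(1+x)\le x$, its increase in round $t$ is at most the contribution of $G$ to $\partial s_t$. Summing over rounds and groups gives the first claim. For the second, use $\eta\Phi_G\ge\log W_{T+1}^\Psi$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. ∎

**Lemma 8.** *For each $u\in\mathbb B$ there is a leaf with*
$$\sum_t\big(|h_t(a_t)-u^\top a_t|+|h_t(b_t)-u^\top b_t|\big)\lesssim\sqrt{\bar N}.$$
*It can be chosen so that the functions $h_t^k$ and $D_t^k$ on its path are determined by $u$ and $(a_s,b_s)_{s<t}$.*

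*Proof.* Say that a tracker in $E_k$ *fails* at $z\in\{a_t,b_t\}$ if $|(u-v_t)^\top z|>\varepsilon_k$. If $E_k$ is a net, choose a point nearest to $u$. It never fails.

Otherwise, build the word one letter at a time. If there is no failure in round $t$, write $0$. If there is a failure at $z$ (take $a_t$ if both fail), write the letter for $\operatorname{sign}((u-v_t)^\top z)\,z$. This step decreases $\|u-v_t\|^2$ by at least $\varepsilon_k^2$. Hence at most $\min\{4^k,T\}=n_k$ rounds contain a failure, and the word belongs to $E_k$.

Fix $z\in\{a_t,b_t\}$. If depths $1,\dots,k$ do not fail at $z$, then no clipping occurs at these depths, because $\varepsilon_j+\varepsilon_{j-1}=3\varepsilon_j$. So $|h_t^k(z)-u^\top z|\le\varepsilon_k$, which also holds for $k=0$. If $j$ is the first failing depth, (3) now gives $|h_t(z)-u^\top z|\le8\varepsilon_j$. The total error is therefore at most $16\sum_j\varepsilon_jn_j+2T\varepsilon_K\lesssim\sqrt{\bar N}$.

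For the last claim, call two nodes of equal depth *$t$-equivalent* if their corresponding trackers have the same outputs in rounds $1,\dots,t$. This relation is preserved by passing to parents and by appending the same tracker to both nodes. Equivalent nodes clearly have the same $h_t^k$.

We show by induction on $t$ that they also have the same $q_t$ and $f_t^k$. The rewards (4) before round $t$ depend only on the functions $f_s^j$ with $s<t$ along the relevant paths. These agree by induction, so the distributions $q_t$ agree. The functions $f_t^k$ then agree by induction from the leaves upward.

Finally, our leaf is $t$-equivalent to the one obtained by replacing all letters from position $t$ onward by $0$. That leaf is determined by $u$ and the earlier rounds. ∎

### A.2. Curvature Pays for Variance

**Lemma 9.** *Fix an inner radius $r$, with groups $G_0,\dots,G_K$, and any positive $\kappa_k$ satisfying (6). For any leaf, $\lambda_t=1+\sum_k\kappa_kD_t^k(a_t)$ lies in $[1-\delta,1+\delta]$, and*
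$$\sum_t\lambda_t\,\partial(F_r\circ h_t)\le\sum_{k=0}^K\Big(\Phi_{G_k}+\frac1{\eta_k}\log\frac{|E_k||G_k|}{\eta_k\pi_{G_k}}\Big).$$

*Proof.* The range of $\lambda_t$ follows from (6), as does $|P_t^k|\le\delta$.

Fix a node at depth $k-1$ and draw a child from $q_t$. The numbers $P_t^k$ and $Q_t^k$ do not depend on the child, while $D_t^k(z)$ has mean zero for every $z$. So $X=P_t^k\partial D_t^k$ and $X'=\kappa_kQ_t^kD_t^k(a_t)$ both have mean zero. Since $|2\eta_kX|\le1/2$,
$$\mathbf E\,e^{2\eta_kX-4\eta_k^2X^2}\le\mathbf E[1+2\eta_kX]=1.$$
Since $|X'|\le\kappa_k\rho_k|Q_t^k|$, Hoeffding's lemma gives
$$\mathbf E\,e^{2\eta_kX'-2\eta_k^2(\kappa_k\rho_kQ_t^k)^2}\le1.$$
By Cauchy–Schwarz, $\mathbf E\,e^{\eta_kY_t^k}\le1$. The normalizing constants in (4) are thus at most one. As $q_{T+1}\le1$, every child satisfies
$$\sum_tY_t^k\le\eta_k^{-1}\log|E_k|.\tag{8}$$

Now follow the path to the given leaf, and let $V_t=\sum_k\kappa_k(\partial D_t^k)^2$. We have $F_r\circ h_t=\sum_kD_t^k$ and
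$$\partial\Psi_t^k=(1+\kappa_kD_t^k(a_t))\,\partial D_t^k+\tfrac{\kappa_k}2(\partial D_t^k)^2.$$
Separating the diagonal and off-diagonal terms of the product gives
$$\lambda_t\,\partial(F_r\circ h_t)=\sum_{k\ge0}\partial\Psi_t^k-\frac{V_t}2+\sum_{k\ge1}\big(P_t^k\partial D_t^k+\kappa_kQ_t^kD_t^k(a_t)\big).$$
Sum over $t$. Apply Lemma 7 to the first sum and (8) to the last. This produces the right-hand side of the lemma, together with three quadratic terms for each round:
$$\sum_k\eta_k(\partial\Psi_t^k)^2\le\frac{(1+\delta)^2}8V_t,\qquad\sum_k2\eta_k(P_t^k\partial D_t^k)^2\le\frac{\delta^2}4V_t,\qquad\sum_k\eta_k(\kappa_k\rho_kQ_t^k)^2\le\frac{V_t}8.$$
The third estimate uses (6) and the Cauchy–Schwarz bound $(Q_t^k)^2\le V_t\sum_j1/\kappa_j$. The three terms add up to at most $V_t/2$, so the negative term cancels them. ∎

**Lemma 10.** *Fix $u\in\mathbb B$, its leaf from Lemma 8, and $r\in\{0,\varepsilon_0,\dots,\varepsilon_K\}$. For $r<1$, let $B_r$ count the rounds with $\max\{|h_t(a_t)|,|h_t(b_t)|\}>r$. Let $B_1=0$. There are numbers $\sigma_t\in[1-\delta,1+\delta]$, determined by $u$, $r$, $a_t$ and the earlier rounds, such that*
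$$\sum_t\sigma_tu^\top(b_t-a_t)\le\sum_t\partial s_t+C\Big(\frac{L^2}\delta r^{1/3}\bar N^{2/3}+L\sqrt{\bar N}+L^{3/2}\sqrt{B_r}\Big).$$

*Proof.* Take $\lambda_t$ from Lemma 9. If $r=0$, take $\lambda_t=1$ and $F_0=0$. The function $\lambda_tF_r+H_r$ is continuous and piecewise linear, with successive slopes $1-\delta$, $\lambda_t$ and $1+\delta$. It is therefore convex. Let $\sigma_t$ be its right derivative at $u^\top a_t$. By Lemma 8, $\sigma_t$ has the stated dependence. By convexity,
$$\sigma_tu^\top(b_t-a_t)\le\lambda_t\big(F_r(u^\top b_t)-F_r(u^\top a_t)\big)+H_r(u^\top b_t)-H_r(u^\top a_t).$$
The $F_r$ terms vanish if $r=0$ and the $H_r$ terms vanish if $r=1$, and we drop them in those cases. In the remaining terms, replace $u^\top z$ by $h_t(z)$. By Lemma 8, this costs $O(\sqrt{\bar N})$ in total.

For the $F_r$ terms, use Lemma 9. Since $1/\eta_k\lesssim(L/\delta)r^{1/3}\varepsilon_k^{2/3}$, the estimate (7) bounds their sum by $\sum_k\Phi_{G_k}+C(L^2/\delta)r^{1/3}\bar N^{2/3}$.

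For the $H_r$ terms, note that $H_r\circ h_t=\sum_{k\ge1}J_t^k$. If $|h_t(z)|\le r$, then (3) gives $|h_t^k(z)|\le r_k$ for all $k$, so every $J_t^k(z)$ is zero. Hence $\sum_t(\partial J_t^k)^2\le(18\varepsilon_k)^2B_r$. Lemma 7, applied to the outer group $G$ with indices $(r,k,i)$, gives
$$\sum_t\partial J_t^k\le\Phi_G+C\varepsilon_k\big(2^iLm_k+2^{-i}B_r\big).$$
Choose the least $i\ge0$ with $4^i\ge B_r/(Lm_k)$. It is at most $K$, because $B_r\le T$. The last term is then $O(\varepsilon_kLm_k+\sqrt{LB_r})$. Its sum over $k$ is $O(L\sqrt{\bar N}+L^{3/2}\sqrt{B_r})$.

No group was used twice, and all $\Phi_G$ are nonnegative. By Lemma 7, those used sum to at most $1+\sum_t\partial s_t$. ∎

### A.3. Proof of Theorem 2

Assume $\mathbf w_*\ne0$ and put $u=\mathbf w_*/\|\mathbf w_*\|$. Measure utilities and slacks in units of $4R\|\mathbf w_*\|$. Let
$$\mathrm{gap}_t(\mathbf y)=u^\top\big(\phi(\mathbf x_t,\mathbf y_t^*)/(4R)-z_t(\mathbf y)\big)\ge0.$$
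The expected total regret is $\mathcal R=\sum_t\mathbf E\,\mathrm{gap}_t(\hat{\mathbf y}_t)$. Let $\Xi=\sum_t\mathbf E\,\xi_t$.

Given the past and $\mathbf x_t$, the reference $\mathbf y_t'$ is independent of $(\hat{\mathbf y}_t,\mathbf y_t,\bar{\mathbf y}_t)$. This has two consequences. First, $\mathbf E\,\partial s_t=\mathbf E A_t$. Second, (2) still holds after conditioning on $\mathbf y_t'$ as well. Under that conditioning $\sigma_t$ is fixed, so
$$\mathbf E[\sigma_tu^\top g_t]\ge(1-\delta)\alpha\,\mathbf E\,\mathrm{gap}_t(\hat{\mathbf y}_t)-(1+\delta)\mathbf E\,\xi_t.$$
For each fixed $r$, Lemma 10 and Jensen's inequality now give
$$(1-\delta)\alpha\mathcal R\le(1+\delta)\Xi+\Gamma+C\Big(\frac{L^2}\delta r^{1/3}\bar N^{2/3}+L\sqrt{\bar N}+L^{3/2}\sqrt{\mathbf EB_r}\Big).\tag{9}$$

If $T_*=T$, take $r=0$ and use $B_0\le T$. If $T_*=N^{4/3}$, take $r=1$. In both cases the parenthesis in (9) is $O(L^2\sqrt{T_*}/\delta)$.

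Otherwise $T_*=N/\sqrt\alpha<N^{4/3}$, so $r^\circ=\alpha^{-3/4}N^{-1/2}$ lies in $[N^{-1/2},1)$. Choose a radius $r\in(r^\circ/2,r^\circ]$. Then
$$r^{1/3}N^{2/3}\le\sqrt{T_*},\qquad\frac1{\alpha r}\le2\sqrt{T_*},\qquad\sqrt N\le\sqrt{T_*}.$$
It remains to bound $\mathbf EB_r$. Since $u^\top a_t=\mathrm{gap}_t(\mathbf y_t')-\mathrm{gap}_t(\hat{\mathbf y}_t)$ and the two objects have the same conditional law,
$$\mathbf E|u^\top a_t|\le2\,\mathbf E\,\mathrm{gap}_t(\hat{\mathbf y}_t).$$
The gain $u^\top g_t$ never exceeds the regret of $\mathbf y_t$, and its mean is at least $-\mathbf E\,\xi_t$. Hence
$$\mathbf E|u^\top g_t|=2\,\mathbf E[u^\top g_t]_+-\mathbf E\,u^\top g_t\le2\,\mathbf E\,\mathrm{gap}_t(\hat{\mathbf y}_t)+\mathbf E\,\xi_t.$$
Combining these bounds with $b_t=a_t+g_t$ and Lemma 8,
$$r\,\mathbf EB_r\le\mathbf E\sum_t\big(|h_t(a_t)|+|h_t(b_t)|\big)\lesssim\mathcal R+\Xi+\sqrt N.$$
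By the AM–GM inequality, the term of (9) that contains $B_r$ is at most $\delta\alpha(\mathcal R+\Xi+\sqrt N)+CL^3/(\delta\alpha r)$.

In all three cases, therefore,
$$(1-2\delta)\alpha\mathcal R\le(1+2\delta)\Xi+\Gamma+CL^3\sqrt{T_*}/\delta.$$
For $\delta\le1/8$ we have $(1+2\delta)/(1-2\delta)\le1+6\delta$. Restoring the units proves the theorem. ∎

### A.4. Proofs of the Corollaries and Proposition 5

Each $h_t^k$ with $k\ge1$ is the median of three 1-Lipschitz functions, by induction, and so is 1-Lipschitz. Each $f_t^k$ is then 1-Lipschitz, and every inner or outer expert is 3-Lipschitz. Hence $s_t$ and $S_t$ are $CL^3$-Lipschitz.

*Corollary 3.* We always have $A_t\le CL^3$, and $A_t\le0$ in unperturbed rounds. By induction, every partial sum of the $A_t$ is at most $\Gamma+CL^3$. The extra $CL^3$ is absorbed into the last term of Theorem 2. ∎

*Corollary 4.* Step 2 of the algorithm ensures $S_t(z_t(\bar{\mathbf y}_t))\le S_t(z_t(\hat{\mathbf y}_t))$. Therefore
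$$A_t\le CL^3\Big(\Big\|z_t(\hat{\mathbf y}_t)-\frac{\phi(\mathbf x_t,\mathbf y_t)}{4R}\Big\|+\Big\|\frac{\phi(\mathbf x_t,\bar{\mathbf y}_t)}{4R}-z_t(\bar{\mathbf y}_t)\Big\|\Big).$$
The two norms have expectations at most $\omega_t/2$ and $\omega_t/4$. ∎

*Proposition 5.* Take $\delta=1/8$ and let every $E_k$ be a net. Keep only the inner groups for $r=1$, with $\kappa_k=\delta2^{k/2}/41$ and $\pi_{G_k}=2^{-k-1}$. Condition (6) holds because $12\sum_{k\ge0}2^{-k/2}<41$.

The error in Lemma 8 is now at most $2T\varepsilon_K\le1$. The logarithmic terms in Lemma 9 sum to at most $C\sum_k2^{-k/2}N(k+1)^2\lesssim N$. Since $F_1(u^\top z)=u^\top z$ on $\mathbb B$, Lemmas 7 and 9 give
$$\sum_t\lambda_tu^\top g_t\le\sum_t\partial s_t+CN.$$
Take expectations as in Section A.3, with $\lambda_t$ in place of $\sigma_t$. ∎

## B. Proof of the Lower Bound

Notation introduced in this section is local to it. An *$(N_0,\tau,\alpha_0)$-block* is a random instance with $\tau$ steps, finite $\mathcal Y$, a unit vector $\mathbf w_*\in\mathbb R^{N_0}$ and features of norm at most one, which has two properties.

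1. In every step and for every presented object, the expected gain of the feedback, given $\mathbf w_*$, the context and the past, is at least $\alpha_0$ times that object's regret.
2. Whatever the learner does, any object chosen in a step from the contexts so far, the earlier feedback and independent randomness has expected regret at least $1/20$.

A $(1,1,1)$-block is obtained from the features $\pm1$, a uniformly random sign $\mathbf w_*$, and optimal feedback.

### B.1. A Long Block

**Lemma 11.** *For every integer $\tau$ above an absolute constant $\tau_0$, there is an $(N_0,\tau,\alpha_0)$-block with $N_0\lesssim\tau^{3/4}\log^3\tau$ and $\alpha_0\gtrsim(\tau\log\tau)^{-1/2}$.*

*Proof.* For a large absolute constant $C_1$, set
$$\ell=\lceil C_1\log\tau\rceil,\quad n=\lceil\ell\tau^{3/4}\rceil,\quad\beta=\sqrt{\frac n{8\tau}},\quad\gamma=\frac1{\sqrt{n\ell}},\quad\mu=\frac{4\ell\gamma^2}{\beta^2}.$$
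Then $\gamma\beta=(8\tau\ell)^{-1/2}$ and $\mu\le32/(\ell^2\sqrt\tau)=o(\gamma\beta)$ as $\tau\to\infty$. For large $\tau$ we also have $\beta\le1/4$, $\mu\le1$, $2\gamma\sqrt\ell\le1/8$ and $n/2>\ell(4\ell+1)$.

**Utilities.** Draw $c$ uniformly from the unit sphere of $\mathbb R^{4\ell}$. Independently, draw $\zeta\in\mathbb R^{n\times\ell}$ with i.i.d. standard Gaussian entries. Let $w=(c,\gamma\,\zeta\otimes c)$ and $\mathbf w_*=w/\|w\|$. The dimension is $N_0=4\ell(1+n\ell)$, and $\mathbf w_*$ determines $(c,\zeta)$.

Let $\mathcal Y$ be a finite $(1/\tau)$-dense subset of
$$\mathcal Z=\{(p,Z)\in\mathbb R^{4\ell}\times\mathbb R^{\ell\times4\ell}:\ \|p\|\le1,\ \|Z\|_F\le1,\ Zp=0\}.$$
The context of step $j$ is a unit vector $\nu_j\in\mathbb R^n$, and the features are $(p,\nu_j\otimes Z)/\sqrt2$. With $\zeta_j=\zeta^\top\nu_j$, the utility is $V_j/(\sqrt2\|w\|)$, where
$$V_j(p,Z)=c^\top p+\gamma\,\zeta_j^\top Zc.$$

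**Signals and contexts.** Let $\hat c=(1,c)$, so that $\|\hat c\|^2=2$. Step $j$ produces a signal $O_j\in\mathbb R^{\ell\times(4\ell+1)}$. We maintain the following invariant. Given $c$ and $O_1,\dots,O_{j-1}$, the columns $\zeta^i$ of $\zeta$ are independent with laws $\mathcal N(M_j^i\hat c,\Sigma_j)$. The matrices $M_j^i\in\mathbb R^{n\times(4\ell+1)}$ and $\Sigma_j$ depend only on the earlier signals, and
$$0\preceq\Sigma_j\preceq I,\qquad\operatorname{tr}(I-\Sigma_j)\le2\beta^2(j-1).$$
Initially $M_1^i=0$ and $\Sigma_1=I$.

Since $2\beta^2\tau=n/4$, at least $n/2$ eigenvalues of $\Sigma_j$ are at least $1/2$. The matrices $M_j^i$ have fewer than $n/2$ columns in total. So we can choose, as a function of the earlier signals, a unit vector $\nu_j$ that is orthogonal to all these columns and has $v_j:=\nu_j^\top\Sigma_j\nu_j\in[1/2,1]$. Given $c$ and the earlier signals, $\zeta_j\sim\mathcal N(0,v_jI_\ell)$.

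Given $(c,\zeta)$ and the past, draw the rows of $O_j$ independently. Written as column vectors, their laws are
$$O_j^i\sim\mathcal N\big(\beta(\nu_j^\top\zeta^i)\hat c,\ I-\beta^2v_j\hat c\hat c^\top\big).$$
Given only $c$ and the earlier signals, the pairs $(\zeta^i,O_j^i)$ are independent and jointly Gaussian. Each $O_j^i$ has mean zero and covariance $I$, and its cross-covariance with $\zeta^i$ is $\beta\Sigma_j\nu_j\hat c^\top$. Gaussian conditioning therefore restores the invariant, with
$$M_{j+1}^i=M_j^i+\beta\Sigma_j\nu_j(O_j^i)^\top,\qquad\Sigma_{j+1}=\Sigma_j-2\beta^2\Sigma_j\nu_j\nu_j^\top\Sigma_j.$$
Each signal is standard Gaussian given $c$ and the earlier signals. Hence *the whole sequence of signals and contexts is independent of $c$*.

**Feedback.** Suppose that $(p,Z)$ is presented in step $j$. Let $P$ be the projection onto the orthogonal complement of $p$ and the rows of $Z$. Its rank is at least $2\ell$. Call the step *regular* if
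$$\ell/4\le\|\zeta_j\|^2\le4\ell\quad\text{and}\quad\|Pc\|^2\ge1/4.$$
In an irregular step the user returns an optimal object. In a regular step, split $O_j=(o,O')$ into its first column and the rest, and form
$$\tilde p=(1-\mu)p+\frac\gamma\beta Z^\top o,\qquad\tilde Z=\frac{O'P}{4\ell}.$$
If $\|o\|\le2\sqrt\ell$ and $\|O'\|_F\le4\ell$, the user returns a point of $\mathcal Y$ nearest to $(\tilde p,\tilde Z)$. Otherwise the user returns $(p,Z)$.

In the first case $(\tilde p,\tilde Z)\in\mathcal Z$. Indeed, $p\perp Z^\top o$ gives $\|\tilde p\|^2\le(1-\mu)^2+\mu\le1$. Moreover $\|\tilde Z\|_F\le1$ and $P\tilde p=0$.

**Property 1.** It is immediate in irregular steps. In a regular step, condition on $(c,\zeta)$, the past and $(p,Z)$. Then $\mathbf E\,o=\beta\zeta_j$ and $\mathbf E\,O'=\beta\zeta_jc^\top$, so
$$\begin{aligned}\mathbf E\,V_j(\tilde p,\tilde Z)-V_j(p,Z)&=-\mu c^\top p+\gamma\zeta_j^\top Zc+\frac{\gamma\beta}{4\ell}\|\zeta_j\|^2\|Pc\|^2-\gamma\zeta_j^\top Zc\\&\ge\frac{\gamma\beta}{64}-\mu.\end{aligned}$$

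It remains to account for truncation and rounding. The signal has covariance at most $I$, and the means of $o$ and $O'$ have norm at most $\sqrt\ell/2$. By Gaussian concentration, the probability that either norm threshold is exceeded is at most $2e^{-\ell/8}$. The functional $V_j$ has norm at most 2, and $(\tilde p,\tilde Z)$ has second moment $O(1)$. By Cauchy–Schwarz, truncation changes the expected gain by $O(e^{-\ell/16})=O(1/\tau)$. Rounding to $\mathcal Y$ changes it by at most $2/\tau$.

For large $\tau$, the expected gain in $V_j$ is thus at least $\gamma\beta/100$. Any two values of $V_j$ on $\mathcal Y$ differ by at most 4. So Property 1 holds with $\alpha_0=\gamma\beta/400$.

**Property 2.** Consider an idealized run, with the same randomness, in which the user treats every step as regular. In that run, everything the learner sees or does is a function of the signals and of independent randomness. It is therefore independent of $c$.

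By standard concentration on the sphere and for $\chi^2$ variables, each of the following events has probability $e^{-\Omega(\ell)}$ in the idealized run:

- a given step is irregular;
- a given chosen object has $c^\top p>1/2$;
- $\|\zeta_j\|>2\sqrt\ell$ for a given $j$;
- $\|w\|>2$.

Fix a step $j$ and an object chosen in it. For large $C_1$, a union bound shows that with probability at least $3/4$ all earlier steps are regular and none of the last three events occurs. The real and idealized runs then agree up to this choice, and the object has $V_j\le1/2+1/8$.

On the same event, a point of $\mathcal Y$ nearest to $(c,0)$ has $V_j\ge1-2/\tau\ge7/8$. The expected regret is therefore at least $\frac34\cdot\frac14\cdot\frac1{2\sqrt2}>\frac1{20}$. ∎

### B.2. Proof of Theorem 6

**Combining blocks.** Take a block with $N_0\le N$ and $\alpha_0\ge\alpha$, and an integer $1\le m\le M:=\lfloor N/N_0\rfloor$. Place $m$ independent copies on disjoint coordinates, divide the concatenated weight vector by $\sqrt m$, and play the copies in order.

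In each round toss an independent coin with success probability $q=\alpha/\alpha_0$, after the object is presented. On success, the user gives the block's feedback and the instance advances one step. On failure, the user returns the presented object and the context is repeated. Once all $m\tau$ steps are finished, all features are zero. By Property 1, condition (2) holds for every presented object with no slack.

Condition on the coins. By Property 2, each round played before the steps are finished has expected regret at least $1/(20\sqrt m)$. By Markov's inequality, round $t$ is such a round with probability at least $1/2$ whenever $t-1\le m\tau/(2q)$. With $B=\tau\alpha_0/\alpha$, the expected total regret therefore satisfies
$$\mathcal R\gtrsim\min\{T/\sqrt m,\ \sqrt m\,B\}.\tag{10}$$
Taking $m$ to be $\lfloor T/B\rfloor$, clipped to $[1,M]$, gives
$$\mathcal R\gtrsim\min\{T,\ \sqrt{TB},\ \sqrt M\,B\}.\tag{11}$$

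**Choosing the block.** Let $\tau^\circ=\min\{\alpha^{-2},N^{4/3}\}$, $\Lambda=\log(3N)$ and $\tau=\lfloor\tau^\circ/(C_2\Lambda^4)\rfloor$. If $\tau>\tau_0$, use Lemma 11. A large enough constant $C_2$ ensures $N_0\le N$ and $\alpha_0\ge\alpha$. Otherwise $\tau^\circ\lesssim\Lambda^4$, and we use the $(1,1,1)$-block. In both cases
$$B\gtrsim\frac{\sqrt{\tau^\circ}}{\alpha\Lambda^3},\qquad M\gtrsim\frac N{(\tau^\circ)^{3/4}}.$$

If $\tau^\circ=\alpha^{-2}$, then (11) gives $\mathcal R\gtrsim\min\{T,\ \sqrt T/(\alpha\Lambda^3),\ \sqrt N/(\alpha^{5/4}\Lambda^3)\}$. If $\tau^\circ=N^{4/3}$, then (10) with $m=1$ gives $\mathcal R\gtrsim\min\{T,\ N^{2/3}/(\alpha\Lambda^3)\}$. Either way,
$$\mathcal R\gtrsim\min\Big\{T,\ \frac{\sqrt{T_*}}{\alpha\Lambda^3}\Big\}.$$

**Slack.** For a second instance, use a single coordinate, with $\mathbf w_*$ a random sign and features $\pm s$, where $s=\min\{1,\Xi/(2\alpha T)\}$. The user always returns the presented object. Condition (2) holds with $\xi_t=2\alpha s$, so the total slack is at most $\Xi$. The feedback carries no information, so the expected average regret is $s$.

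The larger of the two lower bounds is at least half their sum, which gives the stated rate for a random $\mathbf w_*$. Condition (2) holds conditionally on $\mathbf w_*$ in both instances. By averaging, some fixed $\mathbf w_*$ therefore attains the bound. ∎
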